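\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\C}{C}
\newcommand{\Cev}{\C_\textnormal{ev}}
\newcommand{\Codd}{\C_\textnormal{odd}}

\title{A short proof of the additivity bound for space-bounded online Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the additivity bound for online complexity}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
  View an $n$-bit string $x$ as a dialogue in which one program writes the odd bits and another the even bits.
  Bauwens and Marchenko proved that this can be done by programs that run in space $s+6n+O(1)$ and have total length at most $\C^s(x)+O(\log s+\log n)$,
  where $\C^s$ is Kolmogorov complexity with space bound~$s$.
  We give a simpler proof of the same statement.
  Each program holds one integer and uses it as a position in a sorted list.
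  A short induction shows that the two integers can be chosen with product at most $2^{\C^s(x)}$.
  The proof needs no online semimeasures, no coding theorem and no approximate arithmetic.
\end{abstract}

\section{Introduction}

Kolmogorov complexity $\C(x)$ measures how long a program must be to print a string~$x$.
In the online version~\cite{CSVV}, the string can be treated as a dialogue between two programs.
One supplies the odd bits, the other supplies the even bits, and each sees only what was said before.
The minimal lengths of such programs are the {\em odd} and {\em even} complexities $\Codd(x)$ and $\Cev(x)$.

By analogy with the chain rule for pairs, one expects that these two numbers add up to about~$\C(x)$.
Without resource bounds, this fails.

\begin{theorem}[\cite{Bauwens}]\label{th:unbounded}
  For some infinite sequence, all sufficiently long prefixes $x$ satisfy
  \[
    \Cev(x)+\Codd(x) \ge \C(x)+\Omega(|x|).
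  \]
\end{theorem}

Let a superscript $s$ indicate that programs may use only space~$s$.
The chain rule for pairs survives such a restriction if the bound is allowed to grow.
This was shown by Longpr\'e~\cite{Longpre}, and with a tighter space bound in~\cite{BGRS}.
Bauwens and Marchenko proved that with space bounds, the expected inequality also holds for dialogues.

\begin{theorem}[{\cite[theorem 3]{BM}}]\label{th:main}
  For every string $x$ and every space bound $s$,
  \[
    \Cev^{s'}(x)+\Codd^{s'}(x) \le \C^s(x)+O(\log s+\log|x|)
  \]
  holds with $s'=s+6|x|+O(1)$.
\end{theorem}

Their proof, the only earlier one we know, passes through probabilities.
Counting the simple extensions of each prefix gives a semimeasure.
It is factored into an odd and an even online semimeasure, as in~\cite[lemma 8]{Bauwens}.
Each factor is then converted to a program by a space-bounded online coding theorem.
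That theorem uses arithmetic coding, so the decoder evaluates sums of products of ratios, and the precision of these evaluations must be controlled.

We prove theorem~\ref{th:main}, with the same bounds, by going directly from the counts to the programs.
The factorization, the coding theorem and the error analysis are all replaced by proposition~\ref{prop:dialogue}, an inequality about integers whose proof takes one paragraph.

Three ingredients come from earlier work.
Counting extensions of a prefix is also the starting point of~\cite{BM}.
As in~\cite{BGRS,BM}, programs that loop are detected by Sipser's method~\cite{Sipser}, and we include its proof.
Finally, our sorted list is the order in which the Jefferson--D'Hondt rule assigns seats~\cite{BY}.
Duda used this order, and the estimate for positions in it, for the ``precise coder'' of his asymmetric numeral systems~\cite[section 5.1]{Duda}.
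Our contribution is to let two such decoders take turns on the same counts, and to bound the state of each by means of the state of the other.

\bigskip
\noindent
{\em Proof structure.}
Section~\ref{sec:dialogue} gives a rule by which two players, starting from integers $a$ and $b$, conduct a dialogue.
We show that $x$ is obtained for some $a,b$ with $ab\le 2^{\C^s(x)}$.
Section~\ref{sec:proof} checks that the rule can be executed within the space bound.
The two programs are then $a$ and $b$ in binary, each with a short header.

\section{Definitions}

We use the model of~\cite{BGRS,BM}.
A machine has a finite control, two binary stacks, a write-only output tape, and one-way read-only tapes with end markers for the program and the input.
It runs {\em in space $s$} if the stacks together never hold more than $s$ bits.
Logarithms are binary. Inside big-O terms, $\log t$ is read as $\log(t+2)$.

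\begin{definition}
  Let $V$ be a machine and $x=x_1\cdots x_n$.
  Each of the following is the least length of a program $p$ for which $V$ performs all the indicated computations in space~$s$, or $+\infty$ if there is no such~$p$.
  \begin{itemize}
    \item $\C^s(x)$: on the empty input, output $x$.
    \item $\Cev^s(x)$: on input $x_1x_3\cdots x_{2j-1}$, output $x_{2j}$, whenever $2\le 2j\le n$.
    \item $\Codd^s(x)$: on input $x_2x_4\cdots x_{2j}$, output $x_{2j+1}$, whenever $1\le 2j+1\le n$.
  \end{itemize}
\end{definition}

\noindent
As usual, complexities refer to a fixed optimal machine~$U$.
Optimal means that passing from any machine $V$ to $U$ increases the program length and the space by at most a constant that depends only on~$V$.
The construction in~\cite[proposition 1]{BGRS} gives such a machine.
We write $U(p)$ for the computation of $p$ on the empty input.

\medskip
\noindent
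{\em Remark.}
Our algorithms keep a constant number of bitstrings, called {\em registers}, with pointers into them.
If their total length stays below $t$, then space $t+O(\log t)$ suffices, by the standard multitape simulation~\cite[section 1]{BGRS}.
Indeed, the two stacks form a tape on which cells can be inserted and deleted.
We concatenate the registers on this tape, and carry their lengths and pointers along with the head in a self-delimiting block of $O(\log t)$ bits.

\section{Dialogues from two integers}\label{sec:dialogue}

\begin{definition}
  A {\em weight} is a function $N$ from strings to nonnegative integers with $N(y0)+N(y1)\le N(y)$ for all~$y$.
  The {\em list of $y$} consists of all pairs $(c,u)$ with $c\in\{0,1\}$ and $1\le u\le N(yc)$, sorted by decreasing quotient $N(yc)/u$.
  In a tie, the pair with $c=0$ comes first.
\end{definition}

\noindent
For example, if $N(y0)=3$ and $N(y1)=2$, then the list of $y$ is
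\[
  (0,1),\ (1,1),\ (0,2),\ (0,3),\ (1,2),
  \qquad\text{with quotients}\quad 3,\ 2,\ \tfrac32,\ 1,\ 1.
\]

Two players write a string, alternating bit by bit.
Each holds a private positive integer and moves as follows, where $y$ is the string written so far.

\medskip
\noindent
{\em Rule: if you hold $m$, take the $m$-th pair $(c,u)$ in the list of $y$, write the bit $c$, and replace $m$ by~$u$.}

\medskip
\noindent
If the list is too short, the dialogue stops.
Note that a player never needs to know the other player's number.

\begin{proposition}\label{prop:dialogue}
  If $N$ is a weight and $N(x)\ge1$, then there are starting numbers $a,b$ with $ab\le N(\textnormal{empty string})$ for which the dialogue begins with~$x$.
\end{proposition}

\begin{proof}
  We show by downward induction on the prefixes $y$ of $x$ that the players continue $y$ to $x$ from some numbers with product at most~$N(y)$.
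  For $y=x$, take $1$ and~$1$.
  Now let $yc$ be a prefix of $x$, and let $uv\le N(yc)$ be the product given by the hypothesis for $yc$,
  where $u$ belongs to the player who moves at~$y$.
  Since $u\le N(yc)$, the pair $(c,u)$ has some position $m$ in the list of~$y$.
  With numbers $m$ and $v$ at $y$, the rule leads to $yc$ with numbers $u$ and $v$, as required.
  Each of the first $m$ pairs $(c',u')$ has quotient at least $N(yc)/u\ge v$, and hence $u'\le N(yc')/v$.
  Counting these pairs gives
  \[
    m \;\le\; \frac{N(y0)}{v}+\frac{N(y1)}{v} \;\le\; \frac{N(y)}{v}.
  \]
  Thus $mv\le N(y)$.
  \qed
\end{proof}

\section{Proof of theorem~\ref{th:main}}\label{sec:proof}

To count halting programs in small space, we need the following known lemma.
The argument is Sipser's~\cite{Sipser}, in the form given in~\cite[proposition 4]{BGRS}.

\begin{lemma}\label{lem:sipser}
  Given $p$ and $s$ in registers, one can decide whether $U(p)$ halts in space $s$ using $s+O(\log(s+|p|))$ additional bits.
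\end{lemma}

\begin{proof}
  Let $U$ empty its stacks and read its tapes to the end before it halts. This takes no extra space.
  Consider the configurations with at most $s$ stack bits, ignoring the output tape.
  Exactly one of them is final, and each of the others has at most one successor.
  So those that lead to the final one form a finite tree, in which the parent of a node is its successor.
  We must decide whether the initial configuration is in this tree.

  A step changes only the state, the head positions and the tops of the stacks.
  The children of a node are therefore found, in a fixed order, by trying to undo each of the finitely many transitions of~$U$.
  Hence we can move to the parent, the first child or the next sibling by editing the current configuration in place.
  These moves suffice for a depth-first search from the root that stores only one configuration, its size and $O(1)$ further bits.
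  \qed
\end{proof}

Fix $x$ and $s$. Let $n=|x|$, $k=\C^s(x)$ and $\ell=\log(s+n+2)$.
We first assume that $k\le n$.

\medskip
\noindent
{\em The programs.}
Let $N(y)$ be the number of $k$-bit programs $p$ for which $U(p)$ halts in space $s$ with an output that begins with~$y$.
This is a weight with values at most $2^k$, and $N(x)\ge1$.
Proposition~\ref{prop:dialogue} provides starting numbers with $ab\le2^k$.

A player's program is a header followed by the starting number in binary.
The header contains, in self-delimiting form, $s$, $k$ and a bit that says who moves first.
The decoder loads the starting number into $m$, sets $y$ to the empty string, and replays the dialogue.
\begin{itemize}[label=--]
  \item On its own turn, it applies the rule, which extends $y$ and updates~$m$.
  \item On the other player's turn, it appends the next input bit to~$y$.
    If the input is exhausted, it prints the last bit of $y$ and halts.
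\end{itemize}
On the inputs in the definitions of $\Codd(x)$ and $\Cev(x)$, the string $y$ remains a prefix of $x$ and the printed bit is correct.
The two programs have total length at most
\[
  \log a+\log b+O(\ell) \;\le\; k+O(\ell).
\]

\noindent
{\em The space.}
The decoder stores the header, $y$, $m$, and the two counts $N(y0)$ and $N(y1)$.
It applies the rule in two phases.
\begin{enumerate}
  \item {\em Count.}
    For each $k$-bit $p$, test by lemma~\ref{lem:sipser} whether $U(p)$ halts in space~$s$.
    If so, run it, and compare its output bits with $y0$ and $y1$ as they appear.
    This uses a register for $p$ and $s+O(\ell)$ further bits.
  \item {\em Merge.}
    Set $u_0=u_1=1$.
    The next pair in the list is $(c,u_c)$, where $c$ has the larger quotient $N(yc)/u_c$, and $c=0$ in a tie.
    Skip $m-1$ pairs, each time increasing $u_c$ and decreasing~$m$.
    To compare the quotients, generate the products $N(y0)u_1$ and $N(y1)u_0$ column by column, keeping only the carries and the comparison so far.
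    This uses registers for $u_0,u_1$ and $O(\ell)$ further bits.
\end{enumerate}
Besides $y$, each phase holds at most five registers of $k+O(1)$ bits.
So for some absolute constant $\gamma>0$, both programs run on $U$ in space
\[
  s+n+5k+\gamma\ell .
\]

\noindent
{\em Conclusion.}
If $k+\gamma\ell\le n$, then this space is at most $s+6n$, and the theorem follows.
Otherwise $n<k+\gamma\ell$, which includes the case $k>n$ set aside above.
Then let each program simply list its player's bits.
The right bit is found by advancing the program head together with the input head.
These programs run on $U$ in space $O(1)$ and have total length $n+O(1)\le k+O(\ell)$.
In both cases the bound of theorem~\ref{th:main} holds, because $\ell=O(\log s+\log n)$.
\qed

\medskip
\noindent
{\em Remark.}
Up to $O(1)$ bits, the two headers are the only loss.
Suppose $k\le n$, and let $d=\C^s(s,k,n)$.
Whenever it is shorter, we may give $s$ and $k$ by a $d$-bit program for this triple, preceded by its length.
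The error term then becomes $2d+4\log d+O(1)$, the precision noted in~\cite{BM}, and the space remains $s+n+5k+O(\ell)$.

\end{document}
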